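# Unbiased Stochastic Derivative Estimators for Sample Performances of Bounded Variation in Once-Differentiable Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The generalized likelihood ratio (GLR) method estimates the derivative of $\mathbb E[\varphi(g(X;\theta))]$ without bias for discontinuous $\varphi$. It requires two continuous derivatives of $g$ and one of the input density. We remove one derivative in the inputs from each requirement when $\varphi$ is bounded and of locally bounded variation, under a rank condition and a tail condition. The function $\varphi$ is accessed only through point evaluations.

We also determine exactly when finite variance can be guaranteed. Consider compactly supported, full-rank models whose density and first derivatives of $g$ are $\beta$-Hölder. One evaluation of $\varphi$ suffices if and only if $\beta=1$, a bounded number if and only if $\beta>1/2$, and a finite expected number if and only if $\beta\ge1/2$. For $0<\beta\le1/2$, a new branching estimator has a finite moment of order $1/(1-\beta)$, and $N$ replications give mean absolute error $O(N^{-\beta})$. Neither exponent can be improved by an estimator that only evaluates $\varphi$.

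**Keywords:** simulation • stochastic derivative estimation • discontinuous sample performance • likelihood ratio • bounded variation • branching

## 1. Introduction

Sensitivity analysis and gradient-based simulation optimization both call for unbiased derivative estimators. Infinitesimal perturbation analysis fails when the sample performance jumps, and the classic likelihood ratio method does not treat structural parameters. Peng et al. (2018, Theorem 2) overcame both obstacles with the GLR estimator for performances $\varphi(g(X;\theta))$. GLR multiplies one value of $\varphi$ by a weight that does not depend on $\varphi$, so the discontinuities never have to be located.

The weight contains second derivatives of $g$ and first derivatives of the density $f$ of $X$. These need not exist, for example when arrival times are driven by a rough rate function. We show that they are unnecessary when $\varphi$ is bounded and of locally bounded variation. This class contains the indicator functions that Peng et al. (2018) use for probability constraints, control charts, and barrier options. Our estimators add a correction to a GLR term and reduce to GLR when that term accounts for the whole derivative.

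We briefly review related work. Peng et al. (2022) simplify the regularity conditions of GLR, and Peng et al. (2025) admit uniform inputs. Puchhammer and L'Ecuyer (2022) and Ren and Fu (2025) treat boundary terms, the latter for bounded measurable $\varphi$, twice continuously differentiable $g$, and continuously differentiable $f$. All of these methods retain a differentiated weight.

Conditional Monte Carlo (Fu and Hu 1997), surface formulas (Uryasev 1995), and boundary corrections (Lee et al. 2018, Lakshtanov 2026) can avoid such a weight, but they use explicit equations for the discontinuity surfaces. Kernel estimators (Liu and Hong 2011) are biased. Ma and Huang (2025) debias finite differences of smooth functions.

Our tools include randomized series (McLeish 2011, Rhee and Glynn 2015), splitting (Kahn and Harris 1951), and random exploration of a tree (Knuth 1975). The lower bounds use Weierstrass functions and the hidden-bump argument of information-based complexity (see Novak 1988). To our knowledge, the branching rule below and the thresholds are new.

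For bounded $\varphi$ of locally bounded variation, and under the rank and tail conditions of Section 2.4, the contributions are as follows:

- We obtain an unbiased estimator when $g$ is only continuously differentiable and $f$ is only continuous in the inputs.
- For Hölder exponent $0<\beta\le1/2$, we construct an unbiased branching estimator of finite expected cost that attains the optimal moment and convergence rate. The branching rule does not depend on $\beta$.
- For compactly supported models, we find the exact Hölder exponents needed for finite variance with one evaluation of $\varphi$, with boundedly many, and with finitely many on average.

Section 2 develops the theory, Section 3 gives two applications, and Section 4 concludes. The main proofs are in the appendices.

## 2. General Theory

Section 2.1 states the problem, and Section 2.2 constructs the estimators. Section 2.3 identifies the bias that they correct. Conditions and results follow in Section 2.4, and matching lower bounds in Section 2.5.

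### 2.1. Problem Formulation

Let $\Theta$ be an open interval, let $X\in\mathbb R^n$ have density $f(\cdot;\theta)$, and let $g(\cdot;\theta):\mathbb R^n\to\mathbb R^m$, $m\le n$. We estimate $M'(\theta)$, where

$$M(\theta)=\int u(x;\theta)f(x;\theta)\,dx,\qquad u(x;\theta)=\varphi(g(x;\theta)).$$

The function $\varphi$ is bounded, so we normalize it to take values in $[0,1]$. We write $J_g$ for the $m\times n$ Jacobian in $x$. A function $v$ has locally bounded variation if its distributional gradient $Dv$ is a locally finite measure. The total variation of that measure is denoted by $|Dv|$.

A *black-box estimator* may use $f$, $g$, and a random seed in any way. It learns about $\varphi$ only by evaluating it at finitely many points, chosen adaptively by measurable rules. GLR is a black-box estimator with one evaluation. Throughout, unbiasedness includes integrability.

### 2.2. Overview of the Estimators

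Suppose that two vector fields $V$ and $F$ satisfy

$$J_g\,(V+F)=f\,\partial_\theta g. \tag{1}$$

For smooth $\varphi$, the chain rule gives $f\,\partial_\theta u=(V+F)\cdot\nabla u$. GLR integrates this whole expression by parts. We do so only for $V$, which yields

$$Z^0=u(\tilde X;\theta)\,\frac{(\partial_\theta f-\operatorname{div}V)(\tilde X;\theta)}{\rho(\tilde X)},\qquad \tilde X\sim\rho. \tag{2}$$

Here $\rho$ is any density that is positive almost everywhere (a.e.) on the set where the numerator is nonzero. The field $F$ may be nowhere differentiable. We treat it with three ingredients.

1\. *Reduction to segments.* Let $\mathcal Q$ be the family of closed unit lattice cubes on which $F$ is not identically zero for some $\theta$. A finer lattice is obtained by rescaling the inputs.

Draw $Q\in\mathcal Q$ with probability $\pi_Q>0$, a uniform coordinate $i\in\{1,\dots,n\}$, and a uniform threshold $\lambda\in(0,1)$. Draw $x$ uniformly on the face of $Q$ where the $i$th coordinate is smallest. With $e_i$ the $i$th unit vector, set

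$$w(t)=\mathbf 1\{u(x+te_i;\theta)>\lambda\},\qquad h(t)=F_i(x+te_i;\theta),\qquad 0\le t\le1.$$

Under our conditions, $w$ almost surely agrees a.e. with a step function having finitely many jumps in $(0,1)$. Let $T$ be their number. Define $\int w\,dh$ as the sum of the increments of $h$ over the intervals where this step function equals one.

Given an unbiased estimator $L$ of $\int w\,dh$, our derivative estimator is

$$Z=Z^0+Z^1,\qquad Z^1=-\frac{n}{\pi_Q}\,L. \tag{3}$$

If $F=0$, we set $Z^1=0$. The next two ingredients are two choices of $L$.

2\. *The two-point rule.* Take meshes $1=t_0>t_1>\cdots$ with integer ratios $t_{k-1}/t_k$. Let $h_k$ be the piecewise linear interpolant of $h$ at mesh $t_k$. With $U$ uniform on $(0,1)$ and $\xi$ uniform on $\{0,t_k,\dots,1-t_k\}$, put

$$D_0=(h(1)-h(0))\,w(U),$$

$$D_k=\frac{h(\xi)-h_{k-1}(\xi)}{t_k}\,\bigl[w(\xi-t_kU)-w(\xi+t_kU)\bigr],\qquad k\ge1,$$

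where $D_k=0$ if $\xi=0$. Draw $k\ge0$ with probability $p_k=1/((k+1)(k+2))$ and return $L=D_k/p_k$.

3\. *The branching rule.* Divide $[0,1)$ repeatedly into four equal parts. Let $I_k(t)$ be the interval of level $k$, of length $4^{-k}$, that contains $t$. Let $s(I)$ be the increment of $h$ over $I$ divided by the length $|I|$. For an interval $I$ of level $j$ and $c\in\{0,1\}$, define the procedure $R(I,c)$:

> (a) Draw $A$ uniformly on $I$. If $w(A)=c$, return $0$.
>
> (b) Otherwise, for $k=j+1,j+2,\dots$, draw $U_k$ uniformly on $I_k(A)$. Stop at the first index $k=\tau$ with $w(U_k)\ne c$. The call is said to *list* the intervals $I_{j+1}(A),\dots,I_\tau(A)$.
>
> (c) Return
> $$\sum_{I'\text{ listed}}\Bigl[(1-2c)\,s(I')+\tfrac12R_1(I',1-c)+\tfrac12R_2(I',1-c)\Bigr],$$
> where all the $R_1$ and $R_2$ are independent recursive calls.

The branching rule returns $L=R([0,1),0)$.

To see the idea, suppose that $w$ is the indicator of an interval of small length $\ell$ and that $h$ is $1/2$-Hölder. The interval contributes up to order $\sqrt\ell$ and is hit with probability $\ell$, which is just enough for bounded variance. The two-point rule must also guess the scale, and so loses a factor $1/p_k$. The branching rule finds the scale by following the point $A$ that made the hit. Duplicating the calls then makes repeated encounters with the same jump contribute geometrically less to the variance.

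### 2.3. Bias Representation of the GLR Term

Under the conditions below, Lemmas 1 and 2 in Appendix A show that

$$M'(\theta)-\mathbb E[Z^0]=\int F\cdot dDu=-\mathbb E\Bigl[\frac n{\pi_Q}\int w\,dh\Bigr]. \tag{4}$$

For the indicator of a smooth region, the middle expression is a classical surface integral (Uryasev 1995). It involves no derivative of $F$. The difficulty is to estimate it without knowing the surface.

### 2.4. Technical Details for the Estimators

We use the following conditions.

**(B.0)** *Variation:* $\varphi:\mathbb R^m\to[0,1]$ is Borel. Unless $F=0$, it has locally bounded variation.

**(B.1)** *Smoothness:* $g$ is continuously differentiable and $F$ is continuous on $\mathbb R^n\times\Theta$. As maps from $\Theta$ into $L^1(\mathbb R^n)$, $f$ is continuously differentiable, and $V$ and its distributional divergence are continuous. For each $\theta$, (1) holds a.e.

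**(B.2)** *Rank:* There is a measurable set $\Omega$ outside which $f$, $V$, and $\operatorname{div}V$ vanish. For each $\theta$, $J_g$ has rank $m$ a.e. on $\Omega$ and everywhere on the cubes of $\mathcal Q$.

These conditions imply that $u$ has bounded variation near each $Q\in\mathcal Q$ (Lemma 1). Put $T_Q=\sup_\theta|Du(\cdot;\theta)|(Q)$.

**(B.3)** *Tails:* For some $K<\infty$, $|F|\le K\pi_Q$ on each $Q\times\Theta$, and $\bar T=\sum_Q\pi_QT_Q<\infty$.

**(B.4)** *Hölder continuity:* $|F(x;\theta)-F(x';\theta)|\le K\pi_Q|x-x'|^\beta$ for all $Q\in\mathcal Q$, $x,x'\in Q$, and $\theta\in\Theta$.

**Theorem 1.** *Under (B.0)–(B.3), $M$ is continuously differentiable, and the following hold at every $\theta\in\Theta$. The constants $C_\beta$ depend only on $\beta$.*

*(i) In each cube $Q$, choose the meshes so that $F(\cdot;\theta)$ varies by at most $2^{1-k}K\pi_Q$ over distances up to $t_k$. Then the two-point rule gives $\mathbb E[Z]=M'(\theta)$.*

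*(ii) Suppose (B.4) holds with $1/2<\beta\le1$. Then the two-point rule with $t_k=2^{-k}$ gives $\mathbb E[Z]=M'(\theta)$ and*
$$\mathbb E|Z^1|^2\le C_\beta(nK)^2(1+\bar T).$$

*(iii) Suppose (B.4) holds with $0<\beta\le1/2$, and let $r=1/(1-\beta)$. Then the branching rule gives $\mathbb E[Z]=M'(\theta)$. The correction $Z^1$ uses at most $4+3\bar T$ evaluations of $\varphi$ and $2+2\bar T$ evaluations of $F$ on average, and*
$$\mathbb E|Z^1|^r\le C_\beta(nK)^r(1+\bar T).$$
*If also $\mathbb E|Z^0|^r<\infty$, the average of $N$ independent copies of $Z$ has mean absolute error $O(N^{-\beta})$.*

**Remark 1.** The proof is in Appendix A. The meshes in (i) exist by uniform continuity. With $F=0$, $\rho=f$, and $V$ obtained from an invertible $m\times m$ block of $J_g$, estimator (3) is GLR. This case needs neither the a.e. continuity condition (A.0) nor the function invertibility condition (A.3) of Peng et al. (2018). On the other hand, we take $\varphi$ bounded and $g$ defined on all of $\mathbb R^n$, and our integrability conditions differ from their (A.4).

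The conditions are automatic in a large class. Call $(f,g)$ a *compact model* if:

- $f$ and $\partial_\theta f$ are continuous and vanish for $x$ outside a fixed compact set $S$;
- $g$ is continuously differentiable, and $J_g$ has rank $m$ on $S\times\Theta$.

The model is *of class $\beta$* if, in addition, $f$, $J_g$, and $\partial_\theta g$ are locally $\beta$-Hölder in $x$, uniformly in $\theta$.

**Corollary 1.** *In a compact model, after restricting $\Theta$ to a neighborhood of any given point and rescaling the inputs, (B.1)–(B.3) hold with $V=0$ and bounded $Z^0$ for every Borel $\varphi:\mathbb R^m\to[0,1]$ of locally bounded variation. If the model is of class $\beta$, then (B.4) holds too.*

*Proof.* Restrict to a relatively compact parameter interval. Set
$$F=fJ_g^T(J_gJ_g^T)^{-1}\partial_\theta g$$
on $S$, and $F=0$ elsewhere. Choose the lattice so fine that $J_g$ has rank $m$ on all cubes meeting $S$, for all parameters in the closure of the interval. Then $F$ has the required continuity, $\mathcal Q$ is finite, and each $T_Q$ is finite by Lemma 1. Take $\pi$ uniform, and take $\rho$ uniform on a cube containing $S$. ∎

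### 2.5. Optimality

Let $\mathcal B$ be the class of functions $\varphi:\mathbb R\to[0,1]$ of total variation at most $2$. It contains the indicators of intervals and the threshold functions $\varphi_a=\mathbf 1_{(a,\infty)}$.

**Theorem 2.** *For each $\beta\in(0,1)$, there is a compact model of class $\beta$ with $n=m=1$, a $C^\infty$ density, and $g(x;\theta)=G(x)+\theta$, in which black-box estimators of $M'(0)$ have the following limitations.*

*(i) No estimator with one evaluation is unbiased for every $\varphi_a$, $0<a<1$.*

*(ii) If $\beta\le1/2$, no estimator with a fixed bound on the number of evaluations is unbiased with finite variance for every $\varphi_a$, $0<a<1$.*

*(iii) Every estimator, biased or not, that uses at most $N\ge1$ evaluations on average has worst-case mean absolute error at least $c_\beta N^{-\beta}$ over $\mathcal B$, where $c_\beta>0$.*

*(iv) Let $r>1/(1-\beta)$. If an estimator is unbiased and has a finite expected number of evaluations for every $\varphi\in\mathcal B$, then its $r$th absolute moment is infinite for some $\varphi\in\mathcal B$.*

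**Remark 2.** The proof is in Appendix B. It also exhibits a bounded continuous $\varphi$ for which $M$ is nowhere differentiable in this model. Thus, for $\beta<1$, a restriction on $\varphi$ beyond a.e. continuity is unavoidable.

**Corollary 2.** *Let $0<\beta\le1$. Consider the assertion that every compact model of class $\beta$ admits a black-box estimator that is unbiased with finite variance for all Borel $\varphi:\mathbb R^m\to[0,1]$ of locally bounded variation. It holds exactly in the following cases.*

| Evaluations of $\varphi$ allowed | Necessary and sufficient condition |
|---|---|
| One | $\beta=1$ |
| At most $k_0$, for any fixed $k_0\ge2$ | $\beta>1/2$ |
| A random number with finite mean | $\beta\ge1/2$ |

*Proof.* Necessity follows from Theorem 2(i), (ii), and (iv). For sufficiency, use Corollary 1.

If $\beta=1$, then $F$ is Lipschitz with compact support, so $\int F\cdot dDu=-\int u\operatorname{div}F$. Hence (2), with $F$ in place of $V$, is bounded and unbiased.

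The other two rows follow from Theorem 1(ii) and (iii). To use only two evaluations in the second row, return $2Z^0$ or $2Z^1$ according to a fair coin. ∎

## 3. Applications

We verify the conditions analytically in two models with unbounded inputs. In both, $V=0$ and $Z^0=0$.

### 3.1. Probability Constraints with a Power-Law Response

Let $X$ be standard normal in $\mathbb R^n$, and for $\kappa>0$ let

$$g_i(x;\theta)=x_i+\kappa\operatorname{sign}(x_i)|x_i|^{3/2}+\theta,\qquad i=1,\dots,n.$$

Let $\varphi$ be any Borel feasibility indicator that is nondecreasing in each coordinate. Then $u$ is also coordinatewise monotone, so $T_Q\le n$. Equation (1) is solved by

$$F_i(x)=\frac{f(x)}{1+\frac32\kappa|x_i|^{1/2}}.$$

Conditions (B.0)–(B.4) hold with $\beta=1/2$ and $\pi_Q\propto e^{-\operatorname{dist}(0,Q)}$. The branching estimator therefore has finite variance and uses at most $4+3n$ feasibility checks on average.

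The GLR weight has singularities of order $|x_i|^{-1/2}$, so GLR has infinite variance whenever a neighborhood of $x=0$ is feasible. These particular singularities could also be handled by importance sampling. In the next example, the weight need not exist at all.

### 3.2. Arrival Times Under a Rough Rate

Let $X_1<\dots<X_n$ be renewal epochs with Erlang-2 interarrival times, so that

$$f(x)=e^{-x_n}\prod_{i=1}^n(x_i-x_{i-1})_+,\qquad x_0=0.$$

Let the rate $\Lambda'$ be continuous, bounded, and bounded below by a positive constant on $\mathbb R$. With a common delay $\theta$, the arrival times are $g_i(x;\theta)=\Lambda^{-1}(x_i)+\theta$. Let $\varphi$ indicate a finite union of polyhedra, such as the event that all arrivals meet their time windows.

Here $F_i(x)=f(x)\Lambda'(\Lambda^{-1}(x_i))$. Since $g(\cdot;\theta)$ is uniformly bi-Lipschitz, the bounds in the proof of Lemma 1 are uniform over cubes, and $\sup_QT_Q<\infty$. Thus (B.0)–(B.3) hold with $\pi_Q\propto e^{-\operatorname{dist}(0,Q)/(2n)}$.

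Theorem 1(i) applies even if the rate is nowhere differentiable. If the rate is $\beta$-Hölder, (B.4) holds too, and the branching estimator has finite variance for $\beta\ge1/2$.

## 4. Conclusions

For bounded performances of locally bounded variation, and under rank and tail conditions, unbiased black-box derivative estimation needs one derivative fewer than GLR assumes. Guaranteeing finite variance costs exactly half a derivative more. At that threshold, a random number of evaluations is necessary, and the branching rule suffices. We have not studied numerical performance. The dependence of the variance on dimension and the treatment of unbounded performances are natural next questions.

## Appendix A. Proof of Theorem 1

We use three published facts.

- *Coarea* (Ambrosio et al. 2000, Theorem 3.40). If $v$ has bounded variation on an open set $B$, then $|Dv|(B)=\int|D\mathbf 1\{v>\lambda\}|(B)\,d\lambda$.
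- *Slicing* (Ambrosio et al. 2000, Section 3.11). If $B$ is an open cube, the essential variations of $v$ on the segments parallel to $e_i$ integrate to $|D_iv|(B)$.
- *The inequality of von Bahr and Esseen (1965).* For martingale differences $\zeta_l$ and $1\le r\le2$, $\mathbb E|\sum_{l\le N}\zeta_l|^r\le2\sum_{l\le N}\mathbb E|\zeta_l|^r$.

**Lemma 1.** *Let $g$ be continuously differentiable, and let $O$ be the open set of pairs $(x,\theta)$ where $J_g$ has rank $m$. If $\varphi$ has locally bounded variation, every point of $O$ has a neighborhood $B\times\Theta'$ with $\sup_{\theta\in\Theta'}|Du|(B)<\infty$. Under (B.0)–(B.3), $M$ is continuously differentiable and*

$$M'(\theta)=\int u\,(\partial_\theta f-\operatorname{div}V)\,dx+\int F\cdot dDu. \tag{5}$$

*Proof.* Near a point of $O$, append $n-m$ suitable input coordinates to $g$. The resulting map is bi-Lipschitz on a ball $B$, uniformly for $\theta$ in an interval $\Theta'$. A change of variables gives a constant $C$ and a ball $B'\subset\mathbb R^m$ such that

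$$\int_B\psi(g(x;\theta))\,dx\le C\int_{B'}\psi(y)\,dy \tag{6}$$

for all Borel $\psi\ge0$ and $\theta\in\Theta'$.

Let $\varphi_\epsilon$ be standard mollifications of $\varphi$, and put $u_\epsilon=\varphi_\epsilon\circ g$. By (6), $u_\epsilon\to u$ in $L^1(B)$, uniformly on $\Theta'$. In particular, $\theta\mapsto u$ is continuous into $L^1(B)$. Now let $\psi\in L^1(\mathbb R^n)$ vanish outside $\Omega$. Since $0\le u,u_\epsilon\le1$, condition (B.2) and a countable covering show that $\int u_\epsilon\psi\to\int u\psi$ and that $\int u\psi$ is continuous in $\theta$.

If $\varphi$ has locally bounded variation, apply (6) to $|\nabla\varphi_\epsilon|$. This bounds $\int_B|\nabla u_\epsilon|$ uniformly in $\epsilon\le1$ and $\theta\in\Theta'$. Hence $|Du|(B)$ is uniformly bounded. Moreover, when tested against continuous fields with compact support in $B$, $\nabla u_\epsilon\,dx$ converges to $Du$, and $Du$ is continuous in $\theta$.

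Let $\chi(x)=\chi_1(x/\ell)$, where $\chi_1$ is smooth, compactly supported, $[0,1]$-valued, and equal to one on the unit ball. By (1) and the definition of distributional divergence,

$$\frac d{d\theta}\int\chi u_\epsilon f=\int u_\epsilon\bigl[\chi(\partial_\theta f-\operatorname{div}V)-\nabla\chi\cdot V\bigr]+\int\chi F\cdot\nabla u_\epsilon .$$

Integrate over a compact parameter interval. Over this interval, the support of $\chi F$ is a compact subset of $O$. We may therefore let $\epsilon\to0$ by a finite partition of unity and dominated convergence.

Next let $\ell\to\infty$. The term containing $\nabla\chi$ is $O(1/\ell)$. By (B.3),

$$\int(1-\chi)|F|\,d|Du|\le K\sum_{Q\not\subset\{|x|\le\ell\}}\pi_QT_Q\longrightarrow0$$

uniformly in $\theta$. Thus $M$ is an indefinite integral of the right side of (5). The first term there is continuous by (B.1) and the continuity shown above. The second is a uniform limit of continuous functions. ∎

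**Lemma 2.** *Under (B.0)–(B.3), $\mathbb E[T\mid Q]\le T_Q$, and the second equality in (4) holds.*

*Proof.* Coarea and slicing give the first assertion. In particular, $T<\infty$ almost surely.

Fix $\theta$. Since $|\int w\,dh|\le2(T+1)\sup|h|$, both sides of the equality are linear functionals of $F$ that are bounded in the norm $\sum_Q(1+T_Q)\sup_Q|F|$.

Consider a smooth field with compact support in the interior of $\bigcup\mathcal Q$. For it, $\int w\,dh=\int wh'\,dt$. Averaging over $\lambda$, $x$, $i$, and $Q$ shows that both functionals equal $-\int u\operatorname{div}F$.

The given $F$ is a limit of such fields in the stated norm. Indeed, $\chi F\to F$ by (B.3), and $\chi F$ is a uniform limit of smooth fields with compact support in the bounded open set $\{\chi F\ne0\}$. ∎

From now on, we identify $w$ with its step version. Both rules evaluate $w$ only at points with absolutely continuous conditional laws, so this changes nothing almost surely.

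**Lemma 3.** *Let $h$ be continuous, with modulus of continuity $\omega_h$. Then $\sum_k\mathbb E[D_k]=\int w\,dh$, and for $k\ge1$ and $r\ge1$,*

$$\mathbb E|D_k|^r\le2T\,t_k^{1-r}\,\omega_h(t_{k-1})^r.$$

*Proof.* The function $h_k-h_{k-1}$ is a sum of hat functions centered at the interior grid points $\xi$, with coefficients $h(\xi)-h_{k-1}(\xi)$. Integrating $w$ against the derivative of one hat gives $\mathbb E[w(\xi-t_kU)-w(\xi+t_kU)]$. Hence $\sum_{l\le k}\mathbb E[D_l]=\int w\,dh_k$. This tends to $\int w\,dh$ because $h_k\to h$ uniformly.

Each jump lies at distance less than $t_k$ from at most two grid points, so $\mathbb P(D_k\ne0)\le2Tt_k$. Also $|D_k|\le\omega_h(t_{k-1})/t_k$. ∎

**Lemma 4.** *Let $0<\beta\le1/2$, $r=1/(1-\beta)$, and $|h(t)-h(t')|\le H|t-t'|^\beta$. The branching rule lists at most $1+T$ intervals on average, counted with multiplicity, and*

$$\mathbb E[L]=\int w\,dh,\qquad \mathbb E|L|^r\le C_\beta H^r(1+T).$$

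*Proof.* By scaling, assume $H=1$.

*Step 1: A reference chain.* Draw $\Xi$ uniformly on $[0,1)$ and write $I_k=I_k(\Xi)$. Given $\Xi$, draw independent points $U_k$ uniformly on $I_k$. Set $c_0=0$ and $c_k=w(U_k)$ for $k\ge1$. Call $k$ a *change time* if $c_k\ne c_{k-1}$, and let $\sigma_d$ be the $d$th change time, or $\infty$ if there is none.

Consider a call $R(I,c)$. Let $\delta(I')$ be the fraction of $I'$ on which $w\ne c$. The call lists a given proper descendant $I'$ of $I$ with probability

$$\frac{|I'|}{|I|}\,\delta(I')\prod_{I'\subsetneq I''\subsetneq I}\bigl(1-\delta(I'')\bigr),$$

where the product runs over the intermediate intervals of the tree. This is also the probability that the Markov chain $(I_k,c_k)$, started at $(I,c)$, has its next change at $I'$.

Give the initial call generation $0$. Calls of generation $d$ have $c=d\bmod2$, and each listed interval creates two calls. By induction, for every $\Psi\ge0$,

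$$\mathbb E\sum_{I'\text{ listed in generation }d}\Psi(I')=2^d\,\mathbb E\bigl[\Psi(I_{\sigma_{d+1}});\,\sigma_{d+1}<\infty\bigr]. \tag{7}$$

This is a many-to-one formula of the kind used for branching processes.

*Step 2: Cost.* A change at time $k\ge2$ requires a jump in the interior of $I_{k-1}$. It therefore has probability at most $T4^{1-k}$. Since $\sigma_{d+1}=k$ implies $d\le k-1$, formula (7) bounds the expected number of listed intervals by

$$1+\sum_{k\ge2}2^{k-1}T4^{1-k}=1+T.$$

In particular, the procedure terminates almost surely.

*Step 3: Mean.* An interval $I'$ listed in generation $d$ contributes $2^{-d}(1-2c)s(I')$ to $L$. By (7),

$$\mathbb E[L]=\sum_{k\ge1}\mathbb E\bigl[(c_k-c_{k-1})s(I_k)\bigr].$$

The expected sum of absolute contributions is finite, by Step 2 and the bound $|s(I_k)|\le4^{k(1-\beta)}$.

Given $(I_{k-1},c_{k-1})$, the interval $I_k$ is a uniformly chosen child. Hence $\mathbb E[c_{k-1}s(I_k)]=\mathbb E[c_{k-1}s(I_{k-1})]$, and the series telescopes. Its sum is

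$$\lim_k\mathbb E[c_ks(I_k)]=\lim_k\int w\,dh_k=\int w\,dh,$$

where $h_k$ now has mesh $4^{-k}$. Rescaling $I$, and replacing $w$ by $1-w$ if $c=1$, gives more generally

$$\mathbb E[R(I,c)]=\mu(I,c):=\frac1{|I|}\int_I(w-c)\,dh.$$

*Step 4: One call.* Replace the recursive calls in $R(I,c)$ by their means. Since $(1-2c)s(I')+\mu(I',1-c)=\mu(I',c)$, the result is

$$Y=\sum_{I'\text{ listed}}\mu(I',c),\qquad \mathbb E[Y]=\mu(I,c).$$

Let $\nu(I')$ be the number of maximal intervals of positive length in $I'$ on which $w\ne c$. We claim that

$$\mathbb E|Y|^r\le r^r\,\mathbb E\sum_{I'\text{ listed}}\frac{\nu(I')}{|I'|}. \tag{8}$$

Condition on $A$ with $w(A)\ne c$. For levels $k$ greater than that of $I$, write $\delta_k,\nu_k,\mu_k$ for the quantities attached to $I_k(A)$. Almost surely, all $\delta_k$ are positive and $\delta_k=1$ eventually. Concavity of $t^\beta$ gives

$$|\mu_k|\le4^k\nu_k^{1-\beta}(\delta_k4^{-k})^\beta .$$

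Put $z_k=|\mu_k|/\delta_k$. Because $(1-\beta)r=1$, we obtain $\delta_kz_k^r\le4^k\nu_k$.

We now use the standard argument for Hardy's inequality. Let $a_k=\sum_{l\le k}\delta_lz_l$ and $S_k=\mathbb P(\tau\ge k)$. Then $|Y|\le a_\tau$ and $\mathbb P(\tau=k)=S_k\delta_k$. Given $A$, the index $\tau$ is bounded, and

$$\mathbb E[a_\tau^r]=\sum_kS_k(a_k^r-a_{k-1}^r)\le r\sum_kS_k\delta_kz_ka_k^{r-1}=r\,\mathbb E[z_\tau a_\tau^{r-1}].$$

Hölder's inequality yields

$$\mathbb E[a_\tau^r]\le r^r\,\mathbb E[z_\tau^r]\le r^r\sum_kS_k4^k\nu_k.$$

Averaging over $A$ proves (8).

*Step 5: Summing over calls.* Reveal the calls in breadth-first order. A call of generation $d$ changes the conditional mean of $L$ by $2^{-d}(Y-\mu(I,c))$. These changes are martingale differences, and their almost surely finite sum is $L-\mathbb E[L]$.

For each call, $\mathbb E|Y-\mathbb EY|^r\le2^r\mathbb E|Y|^r$. The von Bahr–Esseen inequality, Fatou's lemma, (8), and (7) therefore give

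$$\mathbb E|L-\mathbb EL|^r\le2^{r+1}r^r\sum_{d\ge0}2^{-d(r-1)}E_d, \tag{9}$$

where, with $\nu$ defined for $c=d\bmod2$,

$$E_d=\mathbb E\bigl[4^{\sigma_{d+1}}\nu(I_{\sigma_{d+1}});\,\sigma_{d+1}<\infty\bigr].$$

*Step 6: Charging to jumps.* We show that $E_d\le20(1+T)$ for every $d$. The event $\sigma_{d+1}=1$ contributes at most $4(1+T)$.

If $\sigma_{d+1}=k+1\ge2$, then $w$ takes both values in $I_k$. Thus $\nu(I_{k+1})$ is at most the number of jumps interior to $I_k$. Since $\mathbb P(I_k=I_k(z))=4^{-k}$,

$$E_d\le4(1+T)+4\sum_{\text{jumps }z}\ \sum_{k\ge1}\mathbb P\bigl(\sigma_{d+1}=k+1\mid I_k=I_k(z)\bigr). \tag{10}$$

Fix a jump $z$. Let $\hat c_0=0$, and for $l\ge1$ let $\hat c_l$ be the value of $w$ at an independent uniform point of $I_l(z)$. Let $N_l$ count the changes of $\hat c$ up to time $l$.

Given $I_k=I_k(z)$, the vector $(c_0,\dots,c_k)$ has the law of $(\hat c_0,\dots,\hat c_k)$. Moreover, $c_{k+1}$ is an independent copy of $c_k$, because $U_{k+1}$ is then uniform on $I_k(z)$.

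The event $\sigma_{d+1}=k+1$ requires $d-1$ or $d$ changes up to time $k-1$. It also requires that $c_k$ or $c_{k+1}$ differ from $c_{k-1}$. Its conditional probability is therefore at most

$$2\,\mathbb P\bigl(N_{k-1}\in\{d-1,d\},\ \hat c_k\ne\hat c_{k-1}\bigr).$$

Along any realization of $\hat c$, the last event occurs for at most two values of $k$. The inner sum in (10) is thus at most $4$, which proves the bound on $E_d$.

The series in (9) converges because $r>1$. Finally, concavity gives $|\mathbb EL|^r\le1+T$. ∎

*Proof of Theorem 1.* By Lemmas 1 and 2, $Z$ is unbiased whenever $L$ is conditionally unbiased and $Z^1$ is integrable. Also $\mathbb E[T]\le\bar T$.

(i) We have $|D_0|\le2K\pi_Q$. Lemma 3 with $r=1$ gives, conditionally on the segment and threshold,
$$\mathbb E|L|=\sum_k\mathbb E|D_k|\le K\pi_Q(2+8T).$$
This proves both conditional unbiasedness and integrability.

(ii) Lemma 3 with $r=2$ gives the conditional bound
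$$\mathbb E[L^2]\le(K\pi_Q)^2\Bigl(2+8T\sum_{k\ge1}\frac{2^{k(1-2\beta)}}{p_k}\Bigr).$$
The series converges for $\beta>1/2$. Multiply by $(n/\pi_Q)^2$ and average.

(iii) Apply Lemma 4 with $H=K\pi_Q$, multiply by $(n/\pi_Q)^r$, and average. The initial call evaluates $w$ once. Each listed interval accounts for three more evaluations of $w$ and two of $h$, which gives the cost bounds. Finally, the von Bahr–Esseen inequality bounds the $L^r$ error of the sample mean by a constant times $N^{1/r-1}=N^{-\beta}$. ∎

## Appendix B. Proof of Theorem 2

*The model.* Choose an even integer $b$ with $b^{1-\beta}\ge5$, and put

$$W(y)=\sum_{j\ge0}b^{-j\beta}\sin(2\pi b^jy),\qquad \alpha=\frac1{2\sup|W|}.$$

Splitting the series at $b^j\approx1/|y-y'|$ shows that $W$ is $\beta$-Hölder. Define $G$ by

$$G^{-1}(y)=y+\alpha\int_0^yW(t)\,dt.$$

Then $G'=1/(1+\alpha W\circ G)$ lies in $[2/3,2]$ and is $\beta$-Hölder. Also $G(0)=0$ and $G(x+1)=G(x)+1$.

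Let $f$ be the convolution of $\frac13\mathbf 1_{[-1,2]}$ with a smooth density supported in $[-1,1]$. Then $f=1/3$ on $[0,1]$, and the integer translates of $f$ sum to one. This is a compact model of class $\beta$.

The density $q$ of $G(X)$ is continuous and equals $(1+\alpha W)/3$ on $[0,1]$. For $\varphi_a$ we have $M'(0)=q(a)$. For the indicator of $(y_1,y_2)$ we have $M'(0)=q(y_1)-q(y_2)$.

We need two properties of $q$. First, for a fixed interval $I=[lb^{-k},(l+1)b^{-k}]\subset[0,1]$ with integer $l$,

$$\int_Iq(a)\sin(2\pi b^ja)\,da=\frac\alpha6|I|\,b^{-j\beta}+O(b^{-j})\qquad(j\to\infty). \tag{11}$$

Indeed, the terms of $W$ with index at least $k$ are orthogonal on $I$. The finitely many others are smooth and contribute $O(b^{-j})$.

Second, let $t=b^{-j}$. Call the $1/t$ disjoint intervals

$$(y_1,y_2)=\bigl((l+\tfrac14)t,(l+\tfrac34)t\bigr),\qquad l=0,\dots,1/t-1,$$

the *test intervals* at scale $t$. The $j$th term of $W$ contributes $2t^\beta$ to $W(y_1)-W(y_2)$. Later terms contribute zero because $b$ is even. Earlier terms contribute at most $\pi t^\beta/(b^{1-\beta}-1)\le t^\beta$ in absolute value. Hence

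$$q(y_1)-q(y_2)\ge\alpha t^\beta/3. \tag{12}$$

Below, $Z(\varphi)$ denotes the output of an arbitrary black-box estimator, with the same seed for all $\varphi$.

*Proof of (i).* With one evaluation at a random point $Y$, we can write $Z(\varphi_a)=B_0+B_1\mathbf 1\{Y>a\}$, where $B_0,B_1,Y$ do not depend on $a$. For $0<a<a'<1$, unbiasedness gives

$$q(a)-q(a')=\mathbb E[B_1\mathbf 1\{a<Y\le a'\}],$$

and the variable on the right is integrable. So $q$ has bounded variation on compact subintervals of $(0,1)$. On such an interval, integration by parts makes the left side of (11) $O(b^{-j})$. This contradicts $\beta<1$.

*Proof of (ii).* Suppose that the estimator uses at most $k_0$ evaluations and is unbiased with finite variance for every $\varphi_a$. The answers are binary, so each seed determines fewer than $2^{k_0}$ potential evaluation points. The function $a\mapsto Z(\varphi_a)$ is constant between consecutive ones.

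The laws of these points have countably many atoms. At any other $a$, the function is almost surely locally constant. By Fatou's lemma, $v(a)=\mathbb E[Z(\varphi_a)^2]$ is lower semicontinuous there.

The sets $\{v\le l\}$, $l\in\mathbb N$, cover $(0,1)$. By Baire's theorem, one of them is dense in some interval. Thus $v$ is essentially bounded on an interval $I$ of the form used in (11).

On any interval of length $\ell$, the integral of $\sin(2\pi b^ja)$ is at most $\min(\ell,b^{-j})$ in absolute value. Moreover, $\sum_jb^{j/2}\min(\ell,b^{-j})\le C\sqrt\ell$. Summing over the steps of $a\mapsto Z(\varphi_a)$ gives

$$\sum_jb^{j/2}\Bigl|\int_IZ(\varphi_a)\sin(2\pi b^ja)\,da\Bigr|\le C\,2^{k_0}\Bigl(\int_IZ(\varphi_a)^2\,da\Bigr)^{1/2}.$$

The right side has finite expectation. Since $\mathbb E[Z(\varphi_a)]=q(a)$, formula (11) implies $\sum_jb^{j(1/2-\beta)}<\infty$. This is false for $\beta\le1/2$.

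*Proof of (iii).* Let $t$ be the largest $b^{-j}$ not exceeding $1/(2N)$. In the run on $\varphi=0$, some test interval $A$ receives an evaluation with probability at most $Nt\le1/2$. Outside that event, $Z(\mathbf 1_A)=Z(0)$.

By (12), the mean absolute errors for $0$ and $\mathbf 1_A$ sum to at least $\alpha t^\beta/6$. One of them is therefore at least $\alpha(2bN)^{-\beta}/12$.

*Proof of (iv).* Suppose that the $r$th moment is finite for every $\varphi\in\mathcal B$. Starting from $\psi_0=0$, we construct $\psi_l=\psi_{l-1}+2^{-l}\mathbf 1_{A_l}\in\mathcal B$.

Let $N_l\ge1$ bound the expected number of evaluations for $\psi_{l-1}$. At each scale $t$, there is a test interval $A_l$ such that the event $\mathcal E_l$ that this run evaluates a point of $A_l$ has probability at most $N_lt$. The difference $Z(\psi_l)-Z(\psi_{l-1})$ vanishes outside $\mathcal E_l$. Unbiasedness, (12), and Hölder's inequality give

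$$\|Z(\psi_l)-Z(\psi_{l-1})\|_r\ge\frac{2^{-l}\alpha t^\beta}{3(N_lt)^{1-1/r}}.$$

The right side tends to infinity as $t\to0$, because $1-1/r>\beta$.

Given positive numbers $\eta_1,\dots,\eta_{l-1}$, choose $t$ so small that $\|Z(\psi_l)\|_r\ge l+1$ and $\mathbb P(\mathcal E_l)\le2^{-l}\eta_k$ for all $k<l$. Then choose $\eta_l>0$ such that $\|Z(\psi_l)\mathbf 1_{\mathcal E^c}\|_r\ge l$ for every event $\mathcal E$ of probability at most $\eta_l$.

The limit $\psi=\sum_l2^{-l}\mathbf 1_{A_l}$ belongs to $\mathcal B$. The event $\bigcup_{k>l}\mathcal E_k$ has probability at most $\eta_l$. Outside it, the runs on $\psi_l,\psi_{l+1},\dots$ coincide and avoid every $A_k$ with $k>l$, so $Z(\psi)=Z(\psi_l)$. Hence $\|Z(\psi)\|_r\ge l$ for every $l$, a contradiction. ∎

*Proof of Remark 2.* The integer translates of $q$ sum to $1+\alpha W$. For the bounded continuous function $\varphi(y)=\sum_{j\ge0}b^{-j(1-\beta)}\cos(2\pi b^jy)$, orthogonality gives

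$$M(\theta)=-\frac\alpha2\sum_{j\ge0}b^{-j}\sin(2\pi b^j\theta).$$

Hardy (1916) proved that $\sum_ja^j\sin(\pi b^jx)$ has no finite derivative at any point when $0<a<1$ and $ab\ge1$. Taking $a=1/b$ proves the claim. ∎

## References

Ambrosio L, Fusco N, Pallara D (2000) *Functions of Bounded Variation and Free Discontinuity Problems* (Oxford University Press, Oxford).

Fu MC, Hu J-Q (1997) *Conditional Monte Carlo: Gradient Estimation and Optimization Applications* (Kluwer, Boston).

Hardy GH (1916) Weierstrass's non-differentiable function. *Trans. Amer. Math. Soc.* 17(3):301–325.

Kahn H, Harris TE (1951) Estimation of particle transmission by random sampling. *National Bureau of Standards Appl. Math. Ser.* 12:27–30.

Knuth DE (1975) Estimating the efficiency of backtrack programs. *Math. Comp.* 29:121–136.

Lakshtanov E (2026) Unbiased Monte Carlo Greeks for discontinuous payoffs. arXiv:2609.06137.

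Lee W, Yu H, Yang H (2018) Reparameterization gradient for non-differentiable models. arXiv:1806.00176.

Liu G, Hong LJ (2011) Kernel estimation of the Greeks for options with discontinuous payoffs. *Oper. Res.* 59(1):96–108.

Ma S, Huang H (2025) On the optimal construction of unbiased gradient estimators for zeroth-order optimization. arXiv:2510.19953.

McLeish D (2011) A general method for debiasing a Monte Carlo estimator. *Monte Carlo Methods Appl.* 17(4):301–315.

Novak E (1988) *Deterministic and Stochastic Error Bounds in Numerical Analysis* (Springer, Berlin).

Peng Y, Fu MC, Hu J-Q, Heidergott B (2018) A new unbiased stochastic derivative estimator for discontinuous sample performances with structural parameters. *Oper. Res.* 66(2):487–499.

Peng Y, Fu MC, Hu J, L'Ecuyer P, Tuffin B (2022) Variance reduction for generalized likelihood ratio method by conditional Monte Carlo and randomized quasi-Monte Carlo methods. *J. Management Sci. Engrg.* 7:550–577.

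Peng Y, Fu MC, Hu J, L'Ecuyer P, Tuffin B (2025) Generalized likelihood ratio method for stochastic models with uniform random numbers as inputs. *Eur. J. Oper. Res.* 321:493–502.

Puchhammer F, L'Ecuyer P (2022) Likelihood ratio density estimation for simulation models. *Proc. 2022 Winter Simulation Conf.* (IEEE, Piscataway, NJ).

Ren X, Fu MC (2025) Generalizing the generalized likelihood ratio method through a push-out Leibniz integration approach. arXiv:2504.19366.

Rhee C-H, Glynn PW (2015) Unbiased estimation with square root convergence for SDE models. *Oper. Res.* 63(5):1026–1043.

Uryasev S (1995) Derivatives of probability functions and some applications. *Ann. Oper. Res.* 56:287–311.

von Bahr B, Esseen C-G (1965) Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. *Ann. Math. Statist.* 36(1):299–303.
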